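\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Z}{\mathsf Z}
\newcommand{\T}{\mathsf T}
\newcommand{\Lf}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\BW}{\mathrm{BW}}

\title{A Sharp Penalty Threshold for Gaussian-Restricted KL-Unbalanced Barycenters: Uniqueness, Global Convergence, and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

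\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian-restricted barycenter problem for two-sided Kullback--Leibler unbalanced optimal transport. Yang and Zhang proved that their majorization--minimization (MM) iteration converges to some stationary point, and left uniqueness at intermediate penalties open. We identify an explicit threshold for the total penalty: the mean-square diameter of the inputs plus a multiple of their largest covariance eigenvalue. Above it there is exactly one stationary point, and the iteration converges to the global barycenter from every initialization, with a nonasymptotic linear rate whose constants depend on neither the dimension nor the number of inputs. The threshold is sharp for every ratio of the two penalties. If it is lowered by any fixed factor, barycenters can be arbitrarily numerous and approximating their mass is NP-hard. For arbitrary penalties and almost all input masses and means, the barycenter is unique, every trajectory converges linearly, and almost every trajectory ends at a strict local minimizer.
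\end{abstract}

\section{Introduction}

The Wasserstein barycenter of nondegenerate Gaussian measures is unique, and a fixed-point iteration finds it from any starting point \cite{AC,AE}. Unbalanced optimal transport (UOT) allows mass to be created and destroyed at a price \cite{LMS}, and so can average measures of different total masses.

With Kullback--Leibler (KL) penalties on both marginals and a Gaussian candidate, each input receives a weight that decays exponentially with its cost to the candidate. This discounts outliers, but it also makes the problem nonconvex: a candidate that moves toward some of the inputs increases their weights and is pulled further toward them. We determine how large the penalties must be, in terms of the second moments of the inputs, to prevent this feedback from creating a second stationary point.

\subsection{Related work and positioning}

The model and the algorithm are due to Yang and Zhang \cite{YZ}, who build on their pairwise formula \cite{YZpair}; see \cite{Janati} for the entropic version. They prove that barycenters exist and that every MM trajectory converges to a stationary point, linearly if that point is a nondegenerate local minimizer. They also prove that the global minimizer is unique once a common penalty scale is large enough. That scale comes from a compactness argument, and the result does not exclude other stationary points. Thus \cite{YZ} does not show, at any penalty, that the iteration finds a barycenter from an arbitrary start. We know of no later work that does. For a single pair of Gaussians, \cite{YZspec} finds that penalties proportional to the dimension are critical for the transported mass. Our examples live at the same scale.

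Dimension-free linear rates are known for balanced barycenters \cite{ACGS,Afham} and, assuming spectral bounds on the iterates, for centered semi-unbalanced barycenters \cite{Nguyen}. In those problems the weights are fixed, so the feedback described above is absent. A closer analogue of our threshold is the classical fact that a Gaussian mixture with nearby centers has one mode; see \cite{AEH}. NP-hardness is known for barycenters of discrete measures \cite{AB}. Our reduction uses centered Gaussians, whose balanced barycenter problem is convex.

Several tools are borrowed. Convexity along matrix geometric means is a standard method on the positive-definite cone \cite{SH}; we apply it to a shifted covariance. Our description of the iteration in natural parameters follows that of EM in \cite{KKS}. We also use self-concordance \cite{Nesterov} and the saddle-avoidance theorem of \cite{Lee}.

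\subsection{Problem and contributions}

For penalties $\tau_0,\tau_1>0$ and finite measures $\alpha,\alpha'$ on $\R^d$, let
\[
\mathsf U(\alpha,\alpha')=\inf_{\Pi\ge0}\Bigl\{\int|x-y|^2\,d\Pi+\tau_0\KL(\Pi_0\mid\alpha)+\tau_1\KL(\Pi_1\mid\alpha')\Bigr\},
\]
where $\Pi_0,\Pi_1$ are the marginals of $\Pi$ and $\KL(f\alpha\mid\alpha)=\int(f\log f-f+1)\,d\alpha$. The inputs are $a_i\mu_i$, $1\le i\le n$, with $a_i>0$, $\mu_i=\N(m_i,\Sigma_i)$ and $\Sigma_i\succ0$. They carry weights $\lambda_i>0$ summing to one. A \emph{barycenter} is a minimizer of $\sum_i\lambda_i\mathsf U(a_i\mu_i,b\nu)$ over masses $b>0$ and nondegenerate Gaussian probabilities $\nu$. Put
\[
s=\tau_0+\tau_1,\qquad \theta=\frac{\tau_0}{s},\qquad \bar\sigma=\max_i\|\Sigma_i\|,\qquad
\D^2=\max_{i,j}\iint|x-y|^2\,d\mu_i(x)\,d\mu_j(y),
\]
where $\|\cdot\|$ is the operator norm. Thus $\D^2=\max_{i,j}(|m_i-m_j|^2+\tr\Sigma_i+\tr\Sigma_j)$. The threshold is
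\begin{equation}\label{eq:threshold}
s_*=\D^2+C_\theta\,\bar\sigma,\qquad C_\theta=\max\{8/\theta,\ 2/\theta^2\}.
\end{equation}
It does not involve the masses, the weights, or any lower bound on the covariances. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item \emph{Global convergence} (Theorem~\ref{thm:main}). If $s>s_*$, there is exactly one stationary point. After an explicitly bounded initial phase, every MM trajectory approaches the barycenter with factor
\[
1-\frac1{60}\Bigl(1-\frac{s_*}{s}\Bigr)\frac{2\sigma}{2\sigma+\tau_1}
\]
per step, where $\sigma$ is the least eigenvalue of the input and initial covariances.
\item \emph{Arbitrary penalties} (Theorem~\ref{thm:generic}). For almost all masses and means, the barycenter is unique, all trajectories converge linearly, and almost all converge to strict local minimizers.
\item \emph{Sharpness} (Theorem~\ref{thm:hard}). For every $\theta$ and $\epsilon>0$, the condition $s\ge(1-\epsilon)s_*$ allows arbitrarily many barycenters, and (for rational $\theta$) NP-hard instances. This remains so when the squared Wasserstein diameter of the inputs is at most $\epsilon s$. Hence that diameter cannot replace $\D^2$ in \eqref{eq:threshold}.
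\end{enumerate}

Section~\ref{sec:red} puts the cost in spectral form, and Section~\ref{sec:curv} proves the curvature estimate behind (i). Section~\ref{sec:MM} treats the iteration, and Section~\ref{sec:sharp} constructs the examples.

\section{Gaussian reduction and spectral form}\label{sec:red}

\subsection{The profiled problem}

Set $r_0=2/\tau_0$, $r_1=2/\tau_1$, $r=r_0+r_1=r_1/\theta$, $\eta=1/r_1$ and $\beta=r_0\bar\sigma$. For a candidate $\nu=\N(m,\Sigma)$ write
\[
B_i=(\Sigma_i^{-1}+r_0I)^{-1},\qquad B=(\Sigma^{-1}+r_1I)^{-1},\qquad S=I+r_1\Sigma=(I-r_1B)^{-1},
\]
and, with $p,q$ ranging over probability measures,
\[
A_i(\nu)=\min_{p,q}\bigl\{W_2^2(p,q)+\tau_0\KL(p\mid\mu_i)+\tau_1\KL(q\mid\nu)\bigr\},\qquad
\Z(\nu)=\sum_i\lambda_ia_i^\theta e^{-A_i(\nu)/s}.
\]
The Gibbs weights are $\omega_i=\lambda_ia_i^\theta e^{-A_i/s}/\Z$. The symbols $\E$ and $\Var$ always refer to the index $i$ drawn from $\omega$. We use the following results of \cite{YZ}.
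\begin{enumerate}[label=(R\arabic*)]
\item (Theorem 2.1, Lemmas 2.3 and 3.3, Appendix A.) The function $A_i$ is real analytic. The minimizers $p_i,q_i$ are unique and Gaussian, with covariances $P_i,Q_i$ satisfying
\[
Q_i=L_iP_iL_i,\qquad Q_i^{-1}=B^{-1}-r_1L_i^{-1},
\]
where $L_i$ is the unique positive-definite solution of $LB^{-1}L-(r_1-r_0)L=B_i^{-1}$. Moreover,
\[
A_i=(m_i-m)^\top(S+r_0\Sigma_i)^{-1}(m_i-m)+A_i^{\rm cov},
\]
where $A_i^{\rm cov}\ge0$ does not depend on the means and $\nabla_\Sigma A_i^{\rm cov}=\eta(\Sigma^{-1}-\Sigma^{-1}Q_i\Sigma^{-1})$.
\item (Theorems 3.1 and 3.8.) For fixed $\nu$ the optimal mass is $\Z(\nu)^{1/\theta}$, with objective value $\Phi=\tau_0(\sum_i\lambda_ia_i-\Z^{1/\theta})$. The maximum of $\Z$ is attained.
\item (Theorems 3.11 and 5.11, Lemma 5.9.) The MM map $\T$ sends $\nu$ to the Gaussian with the mean and covariance of $\sum_i\omega_iq_i$. Its fixed points are the stationary points of $\Phi$. Every trajectory $\nu^k=\T^k\nu^0$ converges to one of them. With $d_k$ the Euclidean length of the $k$th step in $(m,\Sigma)$, there are $c',C'>0$, depending on the trajectory, such that
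\[
\Phi(\nu^k)-\Phi(\nu^{k+1})\ge c'd_k^2,\qquad |\nabla\Phi(\nu^{k+1})|\le C'd_k.
\]
\item (Theorem 5.13.) A stationary point at which $\Phi$ has positive-definite Hessian attracts a neighborhood of itself under $\T$.
\end{enumerate}
It is convenient to replace $\Phi$ by its increasing transform
\[
\Lf=-s\log\sum_i\pi_ie^{-A_i/s},\qquad \pi_i=\frac{\lambda_ia_i^\theta}{\sum_j\lambda_ja_j^\theta}.
\]
Note that $0\le\Lf(\nu)\le\max_iW_2^2(\mu_i,\nu)$.

\subsection{Spectral form of the cost}

For $0<y<1/(r_0r_1)$ define $\psi(y)>0$ and $\phi(y)$ by
\begin{equation}\label{eq:psi}
\Bigl(\frac1{\psi(y)}+r_0\Bigr)\Bigl(\frac1{\psi(y)}+r_1\Bigr)=\frac1y,\qquad \phi(y)=\int_0^y\frac{\psi(u)}u\,du .
\end{equation}
The function $\psi$ is increasing, and $\psi(y)\sim\sqrt y$ at zero. Let
\[
Y_i=B_i^{1/2}BB_i^{1/2},\qquad J_i=B_i^{1/2}\phi'(Y_i)B_i^{1/2}=B^{-1/2}\psi(B^{1/2}B_iB^{1/2})B^{-1/2}.
\]
The next lemma is a rewriting of the closed form in (R1).

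\begin{lemma}\label{lem:spectral}
We have
\begin{gather}
A_i^{\rm cov}=\tfrac{\tau_0}2\log\det(I+r_0\Sigma_i)+\eta\log\det S-\tr\phi(Y_i),\label{eq:spectral}\\
Q_i=B+r_1BJ_iB,\qquad P_i=B_i^{1/2}(I+r_0\psi(Y_i))B_i^{1/2},\qquad J_iB+BJ_i\preceq P_i+Q_i.\label{eq:PQ}
\end{gather}
If $\Sigma,\Sigma_i\succeq\sigma I$, then $\psi(Y_i)\succeq\sigma I$ and $Q_i\succeq\sigma I$.
\end{lemma}

\begin{proof}
Let $\Psi=\psi(B^{1/2}B_iB^{1/2})$. By \eqref{eq:psi}, the matrix $B^{1/2}(\Psi^{-1}+r_1I)B^{1/2}$ solves the equation for $L_i$. Hence $Q_i=B^{1/2}(I+r_1\Psi)B^{1/2}$ and $L_i^{-1}Q_i=J_iB$. Exchanging the two measures together with their penalties gives $P_i$. Expanding $(L_i^{-1}-I)Q_i(L_i^{-1}-I)\succeq0$ gives the inequality in \eqref{eq:PQ}.

Since $\Sigma^{-1}B=S^{-1}$ and $dB=S^{-1}(d\Sigma)S^{-1}$, both sides of \eqref{eq:spectral} have $\Sigma$-gradient $S^{-1}-S^{-1}J_iS^{-1}$. Their difference is therefore independent of $\Sigma$ and, by symmetry, of $\Sigma_i$. It vanishes, as one sees from $\Sigma=\Sigma_i=tI$ with $t\downarrow0$.

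If $\Sigma,\Sigma_i\succeq\sigma I$, the eigenvalues of $Y_i$ are at least $[(\sigma^{-1}+r_0)(\sigma^{-1}+r_1)]^{-1}$, a number that $\psi$ maps to $\sigma$. Then $Q_i\succeq(1+r_1\sigma)B\succeq\sigma I$.
\end{proof}

\subsection{Natural parameters}

Write Gaussian densities as $\exp(\langle\vartheta,(x,-xx^\top/2)\rangle-F(\vartheta))$, with $\vartheta=(\Sigma^{-1}m,\Sigma^{-1})$. The moment vector of $\nu$ is $\nabla F(\vartheta)$, and $\nabla^2F$ is the Fisher--Rao metric. For a tangent vector $\xi=(\dot m,\dot\Sigma)$ its norm is
\[
|\xi|_\nu^2=|\hat m|^2+\tfrac12\|\hat\Sigma\|_F^2,\qquad \hat m=\Sigma^{-1/2}\dot m,\quad\hat\Sigma=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}.
\]
We write $|\cdot|_\nu^*$ for the dual norm and $d_{\rm FR}$ for the Riemannian distance. Stationarity is measured by the residual
\[
\varepsilon(\nu)=\tau_1^{-1}|d\Lf(\nu)|_\nu^* .
\]

\begin{lemma}\label{lem:natural}
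In natural parameters, $\Lambda=F-\Lf/\tau_1$ satisfies $\nabla^2\Lambda\succ0$ and $\nabla F(\T\vartheta)=\nabla\Lambda(\vartheta)$. In particular, $\T$ is a local diffeomorphism, and
\begin{equation}\label{eq:descent}
\Lf(\nu)-\Lf(\T\nu)\ge\tau_1\KL(\T\nu\mid\nu).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_i=F-A_i/\tau_1$, and let $\mathbf m_i$ be the moment vector of $q_i$ at $\vartheta$. Test the definition of $A_i$ at $\vartheta'$ with $p_i$ and a Gaussian of moment vector $\mathbf m$. This gives $\Lambda_i(\vartheta')\ge\langle\vartheta',\mathbf m\rangle-E_i(\mathbf m)$ for a smooth function $E_i$, with equality at $(\vartheta,\mathbf m_i)$. Thus $\nabla E_i(\mathbf m_i)=\vartheta$. Take $\vartheta'=\vartheta+\xi$ and $\mathbf m=\mathbf m_i+t\xi$ with a small fixed $t>0$. For small $\xi$ we get
\[
\Lambda_i(\vartheta+\xi)\ge\Lambda_i(\vartheta)+\langle\xi,\mathbf m_i\rangle+\tfrac t2|\xi|^2 .
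\]
So $\nabla\Lambda_i=\mathbf m_i$ and $\nabla^2\Lambda_i\succ0$. Since $\Lambda=\frac s{\tau_1}\log\sum_i\pi_ie^{\tau_1\Lambda_i/s}$, we obtain $\nabla\Lambda=\E\mathbf m_i$ and $\nabla^2\Lambda\succeq\E\nabla^2\Lambda_i$. By convexity of $\Lambda$, the left side of \eqref{eq:descent} is at least $\tau_1[F(\vartheta)-F(\T\vartheta)-\langle\nabla F(\T\vartheta),\vartheta-\T\vartheta\rangle]$, which is the right side.
\end{proof}

\section{Variational structure and curvature}\label{sec:curv}

Along any smooth curve of candidates,
\begin{equation}\label{eq:Lddot}
\dot\Lf=\E\dot A_i,\qquad \ddot\Lf=\E\ddot A_i-\frac1s\Var(\dot A_i).
\end{equation}
We construct curves along which $\Var(\dot A_i)$ is at most about $s_*\E\ddot A_i$ whenever the residual is small. In Sections~\ref{sec:curv} and~\ref{sec:MM}, the letters $c,C$ without indices or primes denote positive absolute constants.

\subsection{Convexity in the shifted covariance}

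For a symmetric matrix $G$ and $g\in\R^d$, consider the curve
\begin{equation}\label{eq:curve}
S_t=S^{1/2}e^{tG}S^{1/2},\qquad m_t=m+S^{1/2}\int_0^te^{uG}g\,du .
\end{equation}
These curves solve $\ddot S=\dot SS^{-1}\dot S$ and $\ddot m=\dot SS^{-1}\dot m$, so the family is invariant under time shifts. Every tangent vector is the initial velocity of one of them. Any two candidates are joined by one, because $\int_0^1e^{uG}du$ is invertible and weighted geometric means preserve $S\succ I$. Define
\begin{gather*}
h_i=(S+r_0\Sigma_i)^{-1}(m_i-m),\qquad z_i=S^{1/2}h_i,\qquad w_i=g+Gz_i,\\
\Theta_i=r_0S^{-1/2}\Sigma_iS^{-1/2}\preceq\beta I,\qquad \Omega_i=S^{-1/2}J_iS^{-1/2},\qquad \ell_i=\eta\tr(\Omega_iG).
\end{gather*}
When $i$ is fixed, we use an orthonormal eigenbasis of $Y_i$, with eigenvalues $y_j$. We then write $\psi_j=\psi(y_j)$, $x_j=1/\psi_j$ and $H=B_i^{1/2}\dot BB_i^{1/2}$.

\begin{lemma}[Second variation]\label{lem:second}
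At $t=0$ along \eqref{eq:curve},
\begin{equation}\label{eq:variations}
\dot A_i=\eta\tr G-\ell_i-z_i^\top(w_i+g),\qquad
\ddot A_i\ge\Hc_i:=\Hc_i^{\rm cov}+\frac{1-\beta}{1+\beta}|w_i|^2+|g|^2,
\end{equation}
where
\[
\Hc_i^{\rm cov}=\sum_{j,k}\frac{H_{jk}^2}{y_jy_k(x_j+x_k+r)}+\frac{\eta}{1+\beta}\tr(\Omega_iG^2).
\]
\end{lemma}

\begin{proof}
The mean term of $A_i$ has first derivative $-2z_i^\top g-z_i^\top Gz_i$. Its second derivative is
\[
2w_i^\top(I+\Theta_i)^{-1}w_i-2z_i^\top Gg-|Gz_i|^2=2w_i^\top(I+\Theta_i)^{-1}w_i-|w_i|^2+|g|^2 .
\]
This accounts for the last two terms of $\Hc_i$.

In \eqref{eq:spectral}, $\log\det S_t$ is affine, $\dot B=\eta S^{-1/2}GS^{-1/2}$ and $\ddot B=-r_1\dot BS\dot B$. Hence the derivative of $\tr\phi(Y_i)$ is
\begin{equation}\label{eq:ell}
\tr(J_i\dot B)=\ell_i=\sum_j\psi_jH_{jj}/y_j .
\end{equation}
By the second-derivative formula for trace functions,
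\[
\ddot A_i^{\rm cov}=\mathcal C-\sum_{j,k}\frac{\phi'(y_j)-\phi'(y_k)}{y_j-y_k}H_{jk}^2,
\]
with quotients extended by continuity, where
\begin{equation}\label{eq:conn}
\mathcal C=\eta\tr(\Omega_iG^2)=r_1\tr\bigl(\phi'(Y_i)H(B_i-r_1Y_i)^{-1}H\bigr).
\end{equation}
Here we used $B_i^{1/2}S^{-1}B_i^{1/2}=B_i-r_1Y_i$. From \eqref{eq:psi} we have $\phi'(y_j)=x_j+r+r_0r_1\psi_j$ and $y_j^{-1}-y_k^{-1}=(x_j-x_k)(x_j+x_k+r)$. Therefore
\begin{equation}\label{eq:exact}
\ddot A_i^{\rm cov}=\mathcal C+\sum_{j,k}\frac{(1-r_0r_1\psi_j\psi_k)H_{jk}^2}{y_jy_k(x_j+x_k+r)} .
\end{equation}
Put $\alpha=\beta/(1+\beta)$. Since $r_0B_i\preceq\alpha I$, we have $B_i-r_1Y_i\preceq(\alpha/r_0)(I-r_0r_1Y_i)$. Also $1-r_0r_1y_k=y_kx_k(x_k+r)$. Inserting both in \eqref{eq:conn} gives
\[
\alpha\,\mathcal C\ge\sum_{j,k}\frac{r_0r_1\psi_j\psi_kH_{jk}^2}{y_jy_k(x_k+r)} .
\]
Thus $\alpha\mathcal C$ dominates the negative part of \eqref{eq:exact}, and $\mathcal C/(1+\beta)$ is left over.
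\end{proof}

\begin{corollary}\label{cor:fixed}
If $\beta\le1$, every fixed convex combination of the $A_i$ has at most one stationary point.
\end{corollary}

\begin{proof}
As $\Hc_i^{\rm cov}>0$ for $G\ne0$, each $A_i$ is strictly convex along every nonconstant curve \eqref{eq:curve}.
\end{proof}

\subsection{Estimates for the variance term}

The first estimate bounds the covariance slope by the covariance curvature. Its balanced counterpart is the concavity of the squared fidelity $\Sigma\mapsto(\tr(\Sigma_i^{1/2}\Sigma\Sigma_i^{1/2})^{1/2})^2$; see \cite{Jozsa}.

\begin{lemma}\label{lem:slope}
If $\beta\le\theta$, then
\begin{align}
\ell_i^2&\le(1+\beta)(1+2\beta)(\tr\Sigma_i+\tr B)\,\Hc_i^{\rm cov},\label{eq:slope}\\
\tr(P_iS^{-1})&\le\tr\Sigma_i+\tfrac\beta2(\tr\Sigma_i+\tr B).\label{eq:Ptrace}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: scalar quantities.}
Let $b_j=(B_i)_{jj}$, $c_j=y_j/b_j$, $u_j=r_0b_j$ and $v_j=r_1c_j$. Then $u_j\le\beta/(1+\beta)$, and $v_j<1$ because $B_i-r_1Y_i\succ0$. Moreover,
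\begin{equation}\label{eq:sums}
\sum_jb_j\le\tr\Sigma_i,\qquad \sum_jc_j\le\sum_jy_j(B_i^{-1})_{jj}=\tr B .
\end{equation}
Equation \eqref{eq:psi} says that $\psi_j^2=b_j(1+r_0\psi_j)\cdot c_j(1+r_1\psi_j)$. Set $\rho_j=1+r\psi_j$. The arithmetic--geometric mean inequality and direct expansion give, respectively,
\begin{equation}\label{eq:scalar}
(2-u_j-v_j)\psi_j\le b_j+c_j,\qquad (1-u_jv_j)\,r\psi_j^2=(u_jc_j+v_jb_j)\rho_j .
\end{equation}

\emph{Step 2: proof of \eqref{eq:slope}.}
Cauchy--Schwarz gives $(H(B_i-r_1Y_i)^{-1}H)_{jj}\ge H_{jj}^2/(b_j-r_1y_j)$. Using \eqref{eq:conn} and dropping the off-diagonal terms,
\[
(1+\beta)\Hc_i^{\rm cov}\ge\sum_j\psi_j\frac{H_{jj}^2}{y_j^2}\Bigl(\frac1{2+r\psi_j}+\frac{v_j}{1-v_j}\Bigr).
\]
By \eqref{eq:ell} and Cauchy--Schwarz again,
\[
\ell_i^2\le(1+\beta)\Hc_i^{\rm cov}\sum_j\frac{(1-v_j)(2\psi_j+r\psi_j^2)}{1+v_j\rho_j}.
\]
Since $u_j\le\theta$, we have $u_jc_j\rho_j=u_jc_j+(u_j/\theta)v_j\psi_j\le u_jc_j+v_j\psi_j$. The first part of \eqref{eq:scalar} gives $(2-v_j)\psi_j\le(b_j+c_j)/(1-u_j)\le(1+\beta)(b_j+c_j)$. Together with the second part and $1-v_j\le1-u_jv_j$, these bound the $j$th numerator by
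\[
(2-v_j)\psi_j+u_jc_j+v_jb_j\rho_j\le(1+2\beta)(b_j+c_j)(1+v_j\rho_j).
\]
Summing and using \eqref{eq:sums} proves \eqref{eq:slope}.

\emph{Step 3: proof of \eqref{eq:Ptrace}.}
By \eqref{eq:PQ}, $\tr(P_iS^{-1})=\sum_j(1-v_j)(b_j+u_j\psi_j)$. By \eqref{eq:scalar},
\[
(1-v_j)u_j\psi_j\le\frac{u_j}{2-u_j}(b_j+c_j)\le\frac\beta2(b_j+c_j).
\]
Now use \eqref{eq:sums}.
\end{proof}

Set $\bar z=\E z_i$ and $\Delta=\E[\Omega_i+r_1z_iz_i^\top]-I$. By \eqref{eq:variations},
\begin{equation}\label{eq:gradient}
\dot\Lf=-\tau_1\bigl(r_1\bar z^\top g+\tfrac12\tr(\Delta G)\bigr),
\end{equation}
so stationarity means $\bar z=0$ and $\Delta=0$. The next two lemmas use these equations in approximate form.

\begin{lemma}\label{lem:trace}
If $\beta\le\theta$, then $(1-\frac\beta2-2\|\Delta\|)\tr B\le(1+\frac\beta2)\E\tr\Sigma_i+\E|z_i|^2$.
\end{lemma}

\begin{proof}
Let $R=B+BS^{-1}=2B-r_1B^2$. Then $r_1R=I-S^{-2}\preceq I$ and $0\preceq R\preceq2B$. Since $B$ and $S$ commute, \eqref{eq:PQ} gives
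\[
\tr(\Omega_iR)=\tr\bigl((J_iB+BJ_i-r_1BJ_iB)S^{-1}\bigr)\le\tr(P_iS^{-1})+\tr(BS^{-1}).
\]
Pairing the definition of $\Delta$ with $R$ yields
\[
\tr R\le\E\tr(P_iS^{-1})+\tr(BS^{-1})+\E|z_i|^2+2\|\Delta\|\tr B .
\]
Cancel $\tr(BS^{-1})$ and apply \eqref{eq:Ptrace}.
\end{proof}

\begin{lemma}\label{lem:diameter}
Suppose $\beta\le1$ and $|\bar z|\le\delta\sqrt s$ with $0\le\delta\le1$. Let real numbers $\varphi_i$ satisfy $\E\varphi_i=0$ and $\E\varphi_i^2=1$, and put $X_\varphi=\E\varphi_i^2|z_i|^2+|\E\varphi_iz_i|^2$. Then
\[
(1-\tfrac\beta2-2\delta)X_\varphi+\E|z_i|^2+\E(1+\varphi_i^2)\tr\Sigma_i\le\D^2+5\delta s .
\]
\end{lemma}

\begin{proof}
Since $S^{-1/2}(m_i-m)=(I+\Theta_i)z_i$, the centered vectors $\tilde z_i=S^{-1/2}(m_i-\E m_i)$ satisfy
\[
\tilde z_i=z_i+(\Theta_iz_i-\E\Theta_iz_i-\bar z).
\]
As $S\succeq I$, we have $|\tilde z_i-\tilde z_j|^2+\tr\Sigma_i+\tr\Sigma_j\le\D^2$. Average this inequality with the weights $\frac12\omega_i\omega_j(\varphi_i-\varphi_j)^2$, which sum to one:
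\begin{equation}\label{eq:symmetrize}
\E(1+\varphi_i^2)\bigl(|\tilde z_i|^2+\tr\Sigma_i\bigr)+2|\E\varphi_i\tilde z_i|^2\le\D^2 .
\end{equation}
Let $\mathsf u=\E\varphi_iz_i$ and $\mathsf v=\E(1+\varphi_i^2)z_i$. Expanding around $z_i$ and discarding nonnegative terms,
\begin{align*}
&\E(1+\varphi_i^2)|\tilde z_i|^2+|\E\varphi_i\tilde z_i|^2-X_\varphi-\E|z_i|^2\\
&\qquad\ge2\,\E\bigl[z_i^\top\Theta_iz_i+(\varphi_i\mathsf u-\mathsf v)^\top\Theta_iz_i\bigr]-2\mathsf v^\top\bar z
\ge-\tfrac\beta2(|\mathsf u|^2+|\mathsf v|^2)-2|\mathsf v||\bar z| .
\end{align*}
The last step completes the square and uses $0\preceq\Theta_i\preceq\beta I$. Because $|\mathsf v|\le(\E\varphi_i^2|z_i|^2)^{1/2}+|\bar z|$, the right side is at least
\[
-\tfrac\beta2X_\varphi-3|\bar z|\sqrt{X_\varphi}-3|\bar z|^2\ge-(\tfrac\beta2+2\delta)X_\varphi-5\delta s .
\]
Insert this in \eqref{eq:symmetrize}.
\end{proof}

\subsection{Positive curvature at nearly stationary points}

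\begin{proposition}\label{prop:curvature}
There is an absolute constant $c_0>0$ with the following property. Let $s>s_*$, let $\Sigma,\Sigma_1,\dots,\Sigma_n\succeq\sigma I$ with $\sigma>0$, and put
\begin{equation}\label{eq:gamma}
\chi=1-\frac{s_*}s,\qquad \zeta=\frac{2\sigma}{2\sigma+\tau_1},\qquad \gamma=\chi\zeta .
\end{equation}
If $\varepsilon(\nu)\le c_0\gamma$, then in natural parameters $\nabla^2\Lf\succeq\frac{\gamma}{30}\tau_1\nabla^2F$ at $\nu$.
\end{proposition}

\begin{proof}
Since $\beta=2\bar\sigma/(\theta s)$, the hypothesis $s>s_*$ gives $\beta<\min\{1/4,\theta\}$ and
\begin{equation}\label{eq:budget}
\D^2\le s_*-4\beta s\le(1-4\beta)s_* .
\end{equation}
Fix a tangent vector $\xi$ and follow the curve \eqref{eq:curve} with that velocity.

\emph{Step 1: the residuals.}
In an eigenbasis of $\Sigma$, let $\zeta_j\in[\zeta,1)$ be the eigenvalues of $r_1B$. Then
\begin{equation}\label{eq:norms}
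r_1|g|^2=\sum_j\zeta_j\hat m_j^2,\qquad G_{jk}^2=\zeta_j\zeta_k\hat\Sigma_{jk}^2,\qquad
\tr\bigl((B^{-1}\dot B)^2\bigr)=\sum_{j,k}(1-\zeta_j)(1-\zeta_k)\hat\Sigma_{jk}^2 .
\end{equation}
Thus $r_1|g|^2+\frac12\|G\|_F^2\ge\zeta^2|\xi|_\nu^2$ for every tangent vector. Put $\delta=\varepsilon(\nu)/\zeta\le c_0\chi$. Testing \eqref{eq:gradient} with $(g,G)=(\bar z,\Delta)$ gives $r_1|\bar z|^2+\frac12\|\Delta\|_F^2\le\delta^2$. In particular $|\bar z|\le\delta\sqrt s$ and $2\|\Delta\|\le3\delta$.

\emph{Step 2: the variance.}
If $\Var(\dot A_i)>0$, let $\varphi_i$ be $-\dot A_i$ centered and scaled to unit variance. By \eqref{eq:variations},
\[
\sqrt{\Var(\dot A_i)}=\E\varphi_i\ell_i+\E\varphi_iz_i^\top w_i+(\E\varphi_iz_i)^\top g .
\]
Cauchy--Schwarz, \eqref{eq:slope} and $(1-\beta)^{-1}\le1+2\beta$ give $\Var(\dot A_i)\le\mathcal K\,\E\Hc_i$, where
\[
\mathcal K=(1+\beta)(1+2\beta)\bigl(\E\varphi_i^2\tr\Sigma_i+\tr B+X_\varphi\bigr).
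\]
Lemma~\ref{lem:trace} followed by Lemma~\ref{lem:diameter} yields, for small $c_0$,
\[
\mathcal K\le\frac{(1+\beta)(1+2\beta)(1+\beta/2)}{1-\beta/2-3\delta}\,(\D^2+5\delta s).
\]
At $\delta=0$ the fraction is at most $\min\{3,(1-4\beta)^{-1}\}$. By \eqref{eq:budget}, $\mathcal K\le s_*+C\delta s\le(1-\chi/2)s$ if $c_0$ is small. Hence \eqref{eq:Lddot} gives
\[
\ddot\Lf\ge\tfrac\chi2\,\E\Hc_i ,
\]
and this also holds when the variance is zero.

\emph{Step 3: comparison with the Fisher--Rao metric.}
By Lemma~\ref{lem:spectral}, $x_j\le1/\sigma$. Also $r_0\le1/\sigma$, so $x_j+x_k+r\le3r_1/\zeta$. We use this together with
\[
\sum_{j,k}\frac{H_{jk}^2}{y_jy_k}=\tr\bigl((B^{-1}\dot B)^2\bigr),\qquad |Gz_i|^2+|g|^2\le3(|w_i|^2+|g|^2),
\]
and $\beta\le1/4$ to obtain
\[
\E\Hc_i\ge\frac{\eta\zeta}3\tr\bigl((B^{-1}\dot B)^2\bigr)+\frac\eta5\tr\bigl((I+\Delta)G^2\bigr)+\frac15|g|^2 .
\]
We may assume $\|\Delta\|\le1/2$. With $t=\max\{\zeta_j,\zeta_k\}$,
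\[
\zeta(1-\zeta_j)(1-\zeta_k)+\zeta_j\zeta_k\ge\zeta\bigl((1-t)^2+t\bigr)\ge\tfrac34\zeta .
\]
Now \eqref{eq:norms} gives $\E\Hc_i\ge\frac{3}{40}\zeta\tau_1|\xi|_\nu^2$. Therefore $\ddot\Lf\ge\frac{\gamma}{28}\tau_1|\xi|_\nu^2$.

\emph{Step 4: the acceleration.}
We have $\ddot\Lf=\nabla^2\Lf[\dot\vartheta,\dot\vartheta]+d\Lf[\ddot\vartheta]$. In the coordinates $(m,\Sigma)$, the tangent vector $\ddot\vartheta$ is
\[
(\ddot m-2\dot\Sigma\Sigma^{-1}\dot m,\ \ddot\Sigma-2\dot\Sigma\Sigma^{-1}\dot\Sigma)=(\dot\Sigma V\dot m,\ \dot\Sigma V\dot\Sigma),\qquad V=r_1S^{-1}-2\Sigma^{-1}.
\]
Since $\|\Sigma^{1/2}V\Sigma^{1/2}\|\le2$, its norm is at most $2\|\hat\Sigma\|\,|\xi|_\nu\le3|\xi|_\nu^2$. So $|d\Lf[\ddot\vartheta]|\le3c_0\gamma\tau_1|\xi|_\nu^2$, and the claim follows for small $c_0$.
\end{proof}

\section{MM iteration and global convergence}\label{sec:MM}

\subsection{Convergence above the threshold}

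We need two facts about the log-partition function $F$. Let $\nu,\nu'$ have parameters $\vartheta,\vartheta'$.
\begin{enumerate}[label=(S\arabic*)]
\item If $\rho=|\vartheta'-\vartheta|_\nu\le c$, then $(1-C\rho)\nabla^2F(\vartheta)\preceq\nabla^2F(\vartheta')\preceq(1+C\rho)\nabla^2F(\vartheta)$.
\item If $\rho=|\nabla F(\vartheta')-\nabla F(\vartheta)|_\nu^*$, then $\KL(\nu'\mid\nu)\ge c\min\{\rho^2,1\}$. If also $\rho\le c$, then $|\vartheta'-\vartheta|_\nu\le(1+C\rho)\rho$.
\end{enumerate}
Indeed, for a standard Gaussian vector $x$, the polynomial $x^\top Mx+u^\top x$ has variance $2\tr M^2+|u|^2$ and third cumulant $8\tr M^3+6u^\top Mu$. Hence $|D^3F[\xi,\xi,\xi]|\le3\sqrt2\,(D^2F[\xi,\xi])^{3/2}$. Also $F\to\infty$ at the boundary of its domain. So $F$ is self-concordant with an absolute constant, and the same holds for its Legendre transform $F^*$. Statements (S1) and (S2) are the standard Hessian comparison and lower Bregman bound for such functions \cite[Section 5.1]{Nesterov}, applied to $F$ and $F^*$.

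\begin{theorem}[Uniqueness and global linear convergence]\label{thm:main}
Assume $\tau_0+\tau_1>s_*$.
\begin{enumerate}[label=(\alph*)]
\item The function $\Phi$ has exactly one stationary point $\nu_*$, and its Hessian there is positive definite. The unique barycenter is $b_*\nu_*$, with $b_*=\Z(\nu_*)^{1/\theta}$.
\item Let $\nu^0=\N(m^0,\Sigma^0)$ be any nondegenerate Gaussian. Let $\sigma$ be the least eigenvalue of $\Sigma^0,\Sigma_1,\dots,\Sigma_n$, define $\gamma$ by \eqref{eq:gamma}, and set
\[
k_0=\Bigl\lceil\frac{C\,\Lf(\nu^0)}{\tau_1\gamma^2}\Bigr\rceil\le\Bigl\lceil\frac{C\max_iW_2^2(\mu_i,\nu^0)}{\tau_1\gamma^2}\Bigr\rceil ,
\]
where $C$ is an absolute constant. For all $k\ge k_0$, the iterates $\nu^k$ and their masses $b^k=\Z(\nu^k)^{1/\theta}$ satisfy
\begin{gather*}
d_{\rm FR}(\nu^k,\nu_*)\le\Bigl(1-\frac\gamma{60}\Bigr)^{k-k_0},\\
0\le\tau_0\log\frac{b_*}{b^k}=\Lf(\nu^k)-\Lf(\nu_*)\le\tau_1\Bigl(1-\frac\gamma{60}\Bigr)^{2(k-k_0)} .
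\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: uniqueness.}
By Proposition~\ref{prop:curvature}, every stationary point has positive-definite Hessian. By (R4) and continuity of $\T$, its basin of attraction is open. By (R3), these disjoint basins cover the connected set of candidates. So there is only one basin, and (R2) gives (a).

\emph{Step 2: a small residual contracts.}
Lemma~\ref{lem:spectral} and $\Sigma^{k+1}\succeq\E Q_i$ show by induction that $\Sigma^k\succeq\sigma I$. This bound is a convex condition on $\vartheta$. It therefore holds along the segment $\vartheta_t=\vartheta^k+t\xi$, $0\le t\le1$, where $\xi=\vartheta^{k+1}-\vartheta^k$.

Write $\varepsilon_k=\varepsilon(\nu^k)$. By Lemma~\ref{lem:natural}, $\varepsilon_k=|\nabla F(\vartheta^{k+1})-\nabla F(\vartheta^k)|^*_{\nu^k}$. Suppose $\varepsilon_k\le c_1\gamma$, where $c_1<c_0/2$ is a small absolute constant. Then $|\xi|_{\nu^k}\le(1+C\varepsilon_k)\varepsilon_k$ by (S2). By (S1), the norms at all points of the segment agree up to a factor $1+C\varepsilon_k$. Since $\nabla\Lambda(\vartheta_0)=\nabla F(\vartheta_1)$,
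\[
\nabla\Lambda(\vartheta_t)-\nabla F(\vartheta_t)=\int_0^t\nabla^2\Lambda(\vartheta_u)\xi\,du+\int_t^1\nabla^2F(\vartheta_u)\xi\,du .
\]
If the residual is at most $c_0\gamma$ on $[0,t]$, then $0\preceq\nabla^2\Lambda\preceq(1-\gamma/30)\nabla^2F$ there, by Proposition~\ref{prop:curvature}. Consequently
\[
\varepsilon(\vartheta_t)\le(1+C\varepsilon_k)(1-t\gamma/30)\,\varepsilon_k\le2\varepsilon_k<c_0\gamma .
\]
By continuity this holds for all $t\in[0,1]$. For small $c_1$, the case $t=1$ gives $\varepsilon_{k+1}\le(1-\gamma/60)\varepsilon_k$.

\emph{Step 3: the initial phase.}
By \eqref{eq:descent} and (S2), each step with $\varepsilon_k>c_1\gamma$ lowers $\Lf$ by at least $c\tau_1\gamma^2$. As $\Lf\ge0$, some $k\le k_0$ has $\varepsilon_k\le c_1\gamma$. Step 2 then gives $\varepsilon_k\le c_1\gamma(1-\gamma/60)^{k-k_0}$ for $k\ge k_0$.

For such $k$, the $k$th segment has Fisher--Rao length at most $2\varepsilon_k$, and $\Lf$ changes along it by at most $4\tau_1\varepsilon_k^2$. Since $\nu^k\to\nu_*$, summing the two geometric series proves (b), provided $c_1\le1/120$.
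\end{proof}

\begin{remark}
The factor $\zeta$ in the rate is necessary. For a single input with covariance $\sigma I$, formula \eqref{eq:exact} shows that $D\T=I-(\tau_1\nabla^2F)^{-1}\nabla^2\Lf$ has the eigenvalue $1-r_1\sigma/(2+r\sigma)\ge1-\zeta$ at $\nu_*$.

Under the scaling $\tau_j=\kappa\bar\tau_j$, the number $s_*$ does not depend on $\kappa$. By (a) and the analytic implicit function theorem, the large-penalty branch of \cite[Theorem 6.9]{YZ} continues analytically, as the only stationary point, over all $\kappa>s_*/(\bar\tau_0+\bar\tau_1)$.
\end{remark}

\subsection{Generic convergence at arbitrary penalties}

When $\beta>1$, the only negative term in $\Hc_i$ is the multiple of $|w_i|^2$. Perturbing the input means removes its effect.

\begin{theorem}[Generic uniqueness and linear convergence]\label{thm:generic}
Fix any penalties, weights and input covariances. For Lebesgue-almost every $\mathbf p=(a_i,m_i)_{i\le n}$:
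\begin{enumerate}[label=(\alph*)]
\item the barycenter is unique, and the Hessian of $\Phi$ is invertible at every stationary point;
\item for every initialization there is $\rho<1$ such that the iterates converge with error $O(\rho^k)$;
\item for almost every initialization the limit is a strict local minimizer of $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: nondegeneracy.}
We claim that zero is a regular value of $(\mathbf p,\nu)\mapsto\nabla_\nu\Z$. Otherwise, at some zero of this map, a tangent vector $\xi\ne0$ annihilates the range of its derivative. Along the curve \eqref{eq:curve} with velocity $\xi$,
\[
\dot\Z=-s^{-1}\sum_i\lambda_ia_i^\theta e^{-A_i/s}\dot A_i .
\]
Differentiating in $a_i$ gives $\dot A_i=0$ for each $i$. Differentiating in $m_i$ then gives $w_i=0$, because $m_i\mapsto z_i$ is an invertible affine map and $\nabla_{z_i}\dot A_i=-2w_i$. Differentiating in the direction $\xi$ gives $\E\ddot A_i=0$. But Lemma~\ref{lem:second} with $w_i=0$ gives $\ddot A_i>0$, a contradiction. By Sard's theorem, all stationary points are nondegenerate for almost every $\mathbf p$.

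\emph{Step 2: uniqueness.}
We have $\nabla_{m_i}A_i=2h_i$ and $|h_i|^2\le A_i$. So $\nabla_{\mathbf p}\Z$ is bounded, locally in $\mathbf p$ and uniformly in $\nu$. Thus $\max_\nu\Z$ is locally Lipschitz in $\mathbf p$, and differentiable almost everywhere. At a point of differentiability, any two maximizers $\nu,\nu'$ have the same $\nabla_{\mathbf p}\Z$. They therefore have the same $A_i$, $\omega_i$ and $h_i$.

The definition of $h_i$ now gives $m'-m=(S-S')h_i$ for all $i$. Stationarity gives $\E h_i=0$, so $m'=m$ and $S'h_i=Sh_i$. The curve \eqref{eq:curve} from $\nu$ to $\nu'$ thus has $g=0$ and $e^Gz_i=z_i$, that is, $Gz_i=0$. It follows that $h_i$ is constant and $w_i=0$ along the whole curve. If $\nu\ne\nu'$, Lemma~\ref{lem:second} makes $\sum_i\omega_iA_i$, with the weights frozen, strictly convex along it. This is impossible, since its derivative vanishes at both ends.

\emph{Step 3: trajectories.}
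Let $\nu^k\to\nu_\infty$ and $\mathcal E_k=\Phi(\nu^k)-\Phi(\nu_\infty)\ge0$. Near a nondegenerate stationary point, $|\Phi-\Phi(\nu_\infty)|$ is bounded by a multiple of $|\nabla\Phi|^2$. By (R3), $\mathcal E_{k+1}\le C''(\mathcal E_k-\mathcal E_{k+1})$ for large $k$. So $\mathcal E_k$ and $d_k\le(\mathcal E_k/c')^{1/2}$ decay geometrically, which proves (b).

At a nondegenerate stationary point that is not a strict local minimizer, $D\T=I-(\tau_1\nabla^2F)^{-1}\nabla^2\Lf$ has an eigenvalue larger than one. For a $C^1$ self-map with everywhere invertible derivative, the starting points that converge to such fixed points form a null set \cite[Theorem 2]{Lee}. By Lemma~\ref{lem:natural} this applies to $\T$, which proves (c).
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We first encode the maximum cut of a graph in a limiting functional, and then realize that functional by taking many independent copies of each input. The mechanism is that $t\mapsto e^{2\sqrt t/\bar s}$ is strictly convex near $t=1$ as soon as $\bar s<2$.

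Fix $\theta\in(0,1)$ and a rational $\epsilon\in(0,1)$, and put $\bar s=2-\epsilon$ and $h=\epsilon/10$. In this section constants may depend on $\theta$ and $\epsilon$, and $N$ is a sufficiently large integer.

\subsection{A limiting functional}

Take a graph on $\{1,\dots,N\}$ with edge set $E$ and maximum cut size $\mathrm{mc}$. Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. For positive-semidefinite $K,X$, write
\[
d_\BW^2(K,X)=\tr K+\tr X-2\tr(K^{1/2}XK^{1/2})^{1/2},\qquad \mathsf e(K,X)=e^{-d_\BW^2(K,X)/\bar s}.
\]
Define $\Z_\infty=\Z_1+N^{-25}\Z_2$, where
\[
\Z_1(X)=\frac1N\sum_{j=1}^N\mathsf e(e_0e_0^\top+h^2e_je_j^\top,X),\qquad
\Z_2(X)=\frac12\sum_uc_u\,\mathsf e(uu^\top,X).
\]
The second sum runs over $u=e_0\pm he_j\pm he_l$ with $1\le j<l\le N$. We set $c_u=1+N^{-5}$ if $\{j,l\}\in E$ and the two signs differ, and $c_u=1$ otherwise. Finally, put
\begin{gather*}
f(\rho)=\exp\Bigl[\frac1{\bar s}\Bigl(2\sqrt{1+2h^4N^{-2}(1+\rho)}-2-2h^2-\frac{h^2}N\Bigr)\Bigr],\qquad Z_1^*=e^{-h^2(1-1/N)/\bar s},\\
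Z_2^*=\binom N2\bigl(f(1)+f(-1)\bigr)+N^{-5}\Bigl(|E|f(-1)+\mathrm{mc}\cdot\bigl(f(1)-f(-1)\bigr)\Bigr),
\end{gather*}
and $Z^*=Z_1^*+N^{-25}Z_2^*$. Since $\bar s<2$, differentiation shows that on $[-1,1]$
\begin{equation}\label{eq:f}
cN^{-2}\le f'\le CN^{-2},\qquad f''\ge cN^{-4}.
\end{equation}

\begin{lemma}\label{lem:limit}
The value $Z^*$ is taken by $\Z_\infty$ at some $0\preceq X\preceq I$. If $X\succeq0$ and $\Z_\infty(X)\ge Z^*-N^{-33}$, then $\Z_\infty(X)\le Z^*+CN^{-33}$, and $X_{jl}\ne0$ for $1\le j<l\le N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the maximizers of $\Z_1$.}
For an $N\times N$ correlation matrix $R$, let $X_R=1\oplus(h/N)^2R\preceq I$. Given $X\succeq0$, put $\xi_j=X_{jj}^{1/2}$. Then
\[
d_\BW^2(e_0e_0^\top+h^2e_je_j^\top,X)=|\xi-e_0-he_j|^2+2\delta_j,
\]
where
\[
\delta_j=\xi_0+h\xi_j-\Bigl(\xi_0^2+h^2\xi_j^2+2h\sqrt{\xi_0^2\xi_j^2-X_{0j}^2}\Bigr)^{1/2}\ge0 .
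\]
So $\Z_1(X)\le\hat Z(\xi):=\frac1N\sum_je^{-|\xi-e_0-he_j|^2/\bar s}$. The Hessian of $-\bar s\log\hat Z$ is at least $(2-4h^2/\bar s)I\succeq I$, and its gradient vanishes at $\xi^*=(1,h/N,\dots,h/N)$. Hence $\Z_1\le\hat Z(\xi^*)=Z_1^*$, with equality at every $X_R$.

\emph{Step 2: the function $\Z_2$ on these maximizers.}
Direct substitution gives
\[
\Z_2(X_R)=\sum_{j<l}\bigl(f(R_{jl})+f(-R_{jl})\bigr)+N^{-5}\sum_{\{j,l\}\in E}f(-R_{jl}).
\]
Its maximum over $R=xx^\top$ with $x\in\{\pm1\}^N$ is $Z_2^*$. This proves the first assertion.

For general $R$, let $\Upsilon=\sum_{j<l}(1-R_{jl}^2)$. We claim that some sign vector $x$ satisfies $\sum_{j<l}|R_{jl}-x_jx_l|\le2N^2\Upsilon$. If $\Upsilon\ge1/2$, any $x$ will do. Otherwise write $R$ as the Gram matrix of unit vectors $v_j$, and take $x_j=\operatorname{sign}R_{1j}$. Each $x_jv_j$ makes an angle smaller than $\pi/4$ with $v_1$. So $x_jx_lR_{jl}>0$ and $|R_{jl}-x_jx_l|\le1-R_{jl}^2$, which proves the claim.

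By \eqref{eq:f}, replacing $R$ by $xx^\top$ raises the first sum by at least $cN^{-4}\Upsilon$ and changes the remaining term by at most $CN^{-5}\Upsilon$. Thus
\begin{equation}\label{eq:round}
\Z_2(X_R)\le Z_2^*-cN^{-4}\Upsilon .
\end{equation}

\emph{Step 3: near-maximizers of $\Z_\infty$.}
Let $\Z_\infty(X)\ge Z^*-N^{-33}$. Since $0\le\Z_2\le CN^2$, we have $\Z_1(X)\ge Z_1^*-CN^{-23}$. Step 1 gives first $|\xi-\xi^*|^2\le CN^{-23}$ and then $\delta_j\le CN^{-22}$. Moreover,
\[
2(\xi_0+h\xi_j)\delta_j\ge2h\Bigl(\xi_0\xi_j-\sqrt{\xi_0^2\xi_j^2-X_{0j}^2}\Bigr)\ge\frac{hX_{0j}^2}{\xi_0\xi_j},
\]
so $|X_{0j}|\le CN^{-11}$. With $R_{jl}=X_{jl}/(\xi_j\xi_l)$, every entry of $X-X_R$ is $O(N^{-11})$. Now $d_\BW^2(uu^\top,X)=|u|^2+\tr X-2\sqrt{u^\top Xu}$ and $u^\top X_Ru\ge1$, so each term of $\Z_2$ changes by $O(N^{-10})$ between $X_R$ and $X$. By \eqref{eq:round},
\[
\Z_\infty(X)\le Z^*+N^{-25}\bigl(CN^{-8}-cN^{-4}\Upsilon\bigr).
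\]
This gives the upper bound. It also gives $\Upsilon\le CN^{-4}<1$, so no $R_{jl}$ vanishes.
\end{proof}

\subsection{Multiplicity and hardness}

\begin{theorem}[Sharpness]\label{thm:hard}
Fix $\theta\in(0,1)$ and a rational $\epsilon\in(0,1)$. Consider instances with unit masses, zero means, $\tau_0/s=\theta$, and
\begin{equation}\label{eq:promise}
s\ge(1-\epsilon)s_*,\qquad \max_{i,j}W_2^2(\mu_i,\mu_j)\le\epsilon s,\qquad \bar\sigma\le\epsilon s .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item For every large $N$, some such instance with at most $2N^2$ inputs has at least $2^{N-1}$ barycenters.
\item If $\theta$ is rational, it is NP-hard to compute the barycenter mass within additive error $1/d$ on such instances with rational data.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the instance.}
Write $\Z_\infty=\kappa\sum_i\lambda_i\mathsf e(K_i,\cdot)$ with $\sum_i\lambda_i=1$, so that $\kappa=1+O(N^{-23})$. Let $M=N^{70}$ and $d=(N+1)M$, and take
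\[
\Sigma_i=(K_i+M^{-1}I)\otimes I_M,\qquad s=M\bar s .
\]
Then $\bar\sigma\le2$ and $s_*\le(2+4h^2+o(1))M$. Each $K_i$ is within $d_\BW$-distance $\sqrt2h$ of $e_0e_0^\top$, so $W_2^2(\mu_i,\mu_j)\le(8h^2+o(1))M$. Hence \eqref{eq:promise} holds for large $N$, and also $\beta\le1$.

\emph{Step 2: the form of stationary points.}
A stationary point $\nu$ of $\Phi$ is stationary for $\sum_i\omega_iA_i$ with its own Gibbs weights frozen. That function is invariant under $I\otimes O(M)$, because each input is. By Corollary~\ref{cor:fixed}, $\nu$ is invariant too, so $\nu=\N(0,X\otimes I_M)$.

Here $z_i=0$, and $\Delta=0$ reads $\Sigma=\E\psi(B^{1/2}B_iB^{1/2})$. With $t=\|\Sigma\|$ this gives $t\le\psi(y)$, where $1/y=(\bar\sigma^{-1}+r_0)(t^{-1}+r_1)$. By \eqref{eq:psi}, $t\le\bar\sigma$. Thus $0\prec X\preceq2I$.

\emph{Step 3: comparison with the limit.}
Let $0\prec X\preceq2I$. We have $r_0,r_1=O(1/M)$, and $\psi\le2$ on the relevant range. So \eqref{eq:psi} gives $\phi(y)=2\sqrt y\,(1+O(1/M))$. Also $B$ and $B_i$ agree with $\Sigma$ and $\Sigma_i$ up to factors $1+O(1/M)$ in the semidefinite order. By \eqref{eq:spectral} and the triangle inequality for $d_\BW$,
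\[
M^{-1}A_i=d_\BW^2(K_i+M^{-1}I,X)+O(N/M)=d_\BW^2(K_i,X)+O(N/\sqrt M).
\]
Therefore $\kappa\Z(\N(0,X\otimes I_M))=\Z_\infty(X)+O(N^{-34})$, uniformly in $X$. By Step 2 and the continuity of $\Z_\infty$, every maximizer of $\Z$ has the form $\N(0,X\otimes I_M)$ with $\Z_\infty(X)\ge Z^*-N^{-33}$. Lemma~\ref{lem:limit} now gives
\begin{equation}\label{eq:value}
\kappa\max\Z=Z^*+O(N^{-33}),\qquad X_{jl}\ne0\quad(1\le j<l\le N).
\end{equation}

\emph{Step 4: conclusion.}
For the graph with no edges, $\Z$ is invariant under the sign changes $\operatorname{diag}(1,x)\otimes I_M$, $x\in\{\pm1\}^N$. By \eqref{eq:value}, the orbit of a maximizer has at least $2^{N-1}$ elements. This proves (a).

For (b), the instance is rational and has size polynomial in $N$. By \eqref{eq:f}, changing $\mathrm{mc}$ by one changes $Z^*$ by at least $cN^{-32}$. The barycenter mass $(\max\Z)^{1/\theta}$ is bounded away from zero, so knowing it within $1/d$ determines $\max\Z$ within $O(N^{-70})$. All other quantities in $Z^*$ can be computed to this precision in polynomial time. By \eqref{eq:value} we recover $\mathrm{mc}$, whose computation is NP-hard \cite{GJS}.
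\end{proof}

\begin{remark}
For the same inputs with $s=(1+\epsilon)s_*$ and $\nu^0=\mu_1$, we have $\gamma\ge cd^{-2}$ and $\Lf(\nu^0)\le s$. By Theorem~\ref{thm:main}, the exact iteration reaches accuracy $\delta$ in $O(d^4+d^2\log(1/\delta))$ steps. On this family, an arbitrarily small relative change of the penalties thus separates a polynomial iteration count from NP-hardness.
\end{remark}

\section{Conclusion and perspectives}

Uniqueness at intermediate penalties holds for all data when $s>s_*$, and for almost all masses and means at any penalty. It can fail once $s$ is below $s_*$ by any fixed factor. Above the threshold, the stationary point found by the MM iteration is the barycenter, and it is reached at an explicit linear rate.

The sharpness is a worst-case statement. The examples are high-dimensional and badly conditioned, and they determine the coefficient of $\D^2$ but not the best value of $C_\theta$. Well-conditioned inputs that are close to one another may admit a smaller threshold. The iteration bounds assume exact arithmetic, and we have not tried to optimize the length of the initial phase.

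\end{document}
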